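\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\df}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}
\newcommand{\smat}[4]{\left(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right)}

\title{\bf On the sharpness of single-step drift and minorization\\
for ``out-of-order'' Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moving the first step of a block Gibbs sampler to the end changes the Markov chain, but not its geometric convergence rate. The same is true whenever a product $RS$ of Markov kernels is replaced by $SR$, and we call the result of finitely many such replacements a reordering. We prove that every geometrically ergodic block Gibbs sampler whose target has a density has a reordering for which single-step drift and minorization, with a one-point small set, gives the true convergence rate to within any prescribed error. Without reordering, the best possible single-step bound is known to be far from the truth in simple examples. More generally, for every strongly aperiodic, geometrically ergodic chain on a general state space, the infimum of these bounds over all reorderings is exactly the $V$-uniform convergence rate. Strong aperiodicity cannot be dropped, and the theorem fails, even for two-state chains, if only countable state spaces are allowed.
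\end{abstract}

\section{Introduction}

Suppose that a probability distribution $\Pi$ on $\mathsf{X}\times\mathsf{Y}\times\mathsf{Z}$ is explored with a block Gibbs sampler whose blocks are $(X,Y)$ and $Z$. The current state $(x,y,z)$ is updated as follows.

\medskip\hrule\medskip
\noindent One iteration of the block Gibbs sampler:
\begin{enumerate}
\item Replace $x$ by a draw from $\Pi_{X|Z}(\cdot|z)$.
\item Replace $y$ by a draw from $\Pi_{Y|XZ}(\cdot|x,z)$.
\item Replace $z$ by a draw from $\Pi_{Z|XY}(\cdot|x,y)$.
\end{enumerate}
\hrule\medskip

If $K_i$ is the Markov transition kernel (Mtk) of step $i$, then the sampler has Mtk $K=K_1K_2K_3$. \citet{jin} studied the ``out-of-order'' sampler $K^*=K_2K_3K_1$. They showed that $K^*$ need not leave $\Pi$ invariant, and that it nevertheless has the same geometric convergence rate as $K$. One may therefore bound the rate of $K$ by working with $K^*$, when that is easier.

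The mechanism behind this is quite general. Let $P=RS$, where $R$ is an Mtk from a space $E$ to a space $E'$, and $S$ is an Mtk from $E'$ to $E$. We call the passage from $RS$ to $SR$ a \emph{swap}. A \emph{reordering} of $P$ is an Mtk obtained from $P$ by finitely many swaps, each of which may use a new factorization. All reorderings of $P$ have the same rate.

\begin{remark}\label{rem:swaps}
Several familiar devices are swaps. If $R$ records the $z$-coordinate and $S$ carries out an iteration of $K$ from $z$, then $K=RS$, and $SR$ is the Mtk $K_Z$ of the $Z$-marginal chain \citep{liu,rr01}. Creating an atom from a minorization condition, as in \citet{athreya} and \citet{nummelin}, is also a swap.
\end{remark}

Our question is how much can be gained by reordering a chain before analyzing it. The standard tool for such an analysis is single-step drift and minorization \citep{rose95,meyn}. In the form used by \citet{bax}, one finds a function $V\ge1$, a set $C$, a probability measure $\nu$, and constants $\lambda<1$, $b<\infty$ and $\alpha,\beta>0$ such that
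\begin{equation}\label{eq:bax}
PV\le\lambda V\ \text{off }C,\qquad PV\le b\ \text{on }C,\qquad
P(x,\cdot)\ge\alpha\nu(\cdot)\ \text{for }x\in C,\qquad \nu(C)\ge\beta ,
\end{equation}
and then converts the constants into a bound on the rate. Indeed, the work of \citet{jin} was prompted by a drift and minorization analysis that \citet{yang} carried out for an out-of-order sampler.

The resulting bounds are often very poor, and \citet{qin} proved that this can be unavoidable. Consider the chain on $\mathbb{R}^{d}$ that moves from $x$ to a draw from $\mathrm{N}(x/2,\frac34I)$. It is the marginal chain of a Gaussian block Gibbs sampler, and its rate is $0.5$. They showed that, for $d=10$, no bound computed from the constants in \eqref{eq:bax} can be less than $0.922$, however $V$, $C$ and $\nu$ are chosen.

In this paper, we show that reordering removes this limitation entirely. Consider the following very special case of \eqref{eq:bax}, in which $C$ consists of one state $o$, with $V(o)=1$, and $0<\varepsilon<1$:
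\begin{equation}\label{eq:dm}
PV\le\lambda V\ \text{off }\{o\},\qquad PV(o)\le1+\varepsilon,\qquad P(o,\{o\})\ge1-\varepsilon .
\end{equation}
As in \citet{meyn}, $V$ may be infinite on a null set. A short calculation turns \eqref{eq:dm} into the rate bound $\lambda+2\varepsilon$. We prove that a block Gibbs sampler whose target has a density has a reordering that satisfies \eqref{eq:dm}, for \emph{every} $\lambda$ above its true rate and \emph{every} $\varepsilon>0$ (Corollary~\ref{cor:gibbs}). Thus, in every dimension, the Gaussian chain has a reordering for which the single-step bound is $0.501$. The underlying result (Theorem~\ref{thm:main}) needs neither reversibility nor a density. It applies to every chain that satisfies \eqref{eq:bax} with some constants, however poor, and it identifies the best bound attainable after reordering as the $V$-uniform rate.

This is an existence theorem. The construction uses multi-step information about the chain, and we do not bound the number of swaps or the constant that multiplies the geometric term.

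For finite nonnegative matrices, the relation generated by swaps is the strong shift equivalence of \citet{williams}, and we borrow three ideas from that subject. These are row operations on polynomial matrices \citep{bw}, the removal of loops from a first-return series \citep{bbg}, and the use of small moves along a path of positive matrices \citep{bkr}. Finite matrices cannot yield our theorem, however, because swaps of matrices preserve the trace, while \eqref{eq:dm} requires a holding probability close to one. The main new ingredient, Proposition~\ref{prop:loop}, creates holding probability by passing through a continuous state space. It makes use of the colouring device of \citet{cole}.

\section{Main Results}

All state spaces are assumed to have countably generated $\sigma$-algebras. We call an Mtk $P$ \emph{ergodic} if there is a probability measure $\pi$ such that $P^n(x,\cdot)\to\pi$ in total variation for every $x$. As in \citet{jin}, the geometric convergence rate $\rho_*$ is the infimum of those $\rho\in[0,1]$ for which
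\begin{equation}\label{eq:tv}
\norm{P^n(x,\cdot)-\pi}_{\mathrm{TV}}\le M(x)\rho^n\quad\text{for all $n$ and $x$},
\end{equation}
for some extended real-valued, $\pi$-integrable $M$. The \emph{$V$-uniform rate} $\rho_V$ is the infimum of those $\rho\in[0,1]$ for which there are a constant $c$ and a $\pi$-integrable $V$, with values in $[1,\infty]$, such that
\begin{equation}\label{eq:V}
\sup_{|h|\le V}|P^nh(x)-\pi h|\le cV(x)\rho^n\quad\text{for all $n$ and all $x$ with $V(x)<\infty$}.
\end{equation}
This is the type of bound that \citet{bax} derives from \eqref{eq:bax}. We have $\rho_*\le\rho_V$, and $P$ is geometrically ergodic if and only if $\rho_V<1$ \citep[Proposition 2.1]{rr97}.

We call $P$ \emph{strongly aperiodic} if $P(x,\cdot)\ge s(x)\nu(\cdot)$ for a probability measure $\nu$ and a function $s\ge0$ with $\pi s>0$ and $\nu s>0$. This follows from \eqref{eq:bax}. It also holds for every ergodic chain on $\mathbb{R}^d$ with a positive, continuous transition density.

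\begin{proposition}\label{prop:easy}
Let $P$ be ergodic. Every reordering of $P$ is ergodic and has the same $\rho_*$ and the same $\rho_V$. If $P$ satisfies \eqref{eq:dm}, then $\rho_V\le\lambda+2\varepsilon$.
\end{proposition}

\begin{proof}
The first part is the argument of \citet{jin}. If $P=RS$, then $(SR)^{n+1}=SP^nR$. So $SR$ is ergodic with limit $\pi R$, and it satisfies \eqref{eq:tv} with a multiple of $SM$. Also, \eqref{eq:V} implies that $PV\le c'V$, so $|h|\le SV$ implies $|Rh|\le c'V$. Hence $SR$ satisfies \eqref{eq:V} with the function $SV$. Now exchange the roles of $R$ and $S$.

Assume \eqref{eq:dm}. Then $P^nV(o)$ is bounded in $n$, so $\pi V<\infty$. For a signed measure $\xi$ of total mass zero, let $[\xi]=\int_{x\ne o}V\,\df|\xi|$, and note that $\int V\,\df|\xi|\le2[\xi]$. For $x\ne o$,
\[
[P(x,\cdot)-P(o,\cdot)]\le\lambda V(x)+2\varepsilon\le(\lambda+2\varepsilon)V(x).
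\]
Since $\xi=\int_{x\neq o}(\delta_x-\delta_o)\,\xi(\df x)$, we obtain $[\xi P]\le(\lambda+2\varepsilon)[\xi]$. Iterate this, starting from $\xi=\delta_x-\pi$.
\end{proof}

For the marginal chain of a block Gibbs sampler, the two rates will turn out to be equal. Let $\rho_2$ be the norm of $P$ on the mean-zero functions in $L^2(\pi)$.

\begin{proposition}\label{prop:rates}
If $P$ is ergodic and reversible, and $P(x,\cdot)\ll\pi$ for $\pi$-almost every $x$, then $\rho_*=\rho_V=\rho_2$.
\end{proposition}

\begin{proof}
The inequality $\rho_2\le\rho_*$ is standard \citep{rr97,rt01}: \eqref{eq:tv} gives $\langle h,P^{2n}h\rangle=O(\rho^{2n})$ for bounded mean-zero $h$, and the spectral theorem applies. It remains to show that $\rho_V\le r$ whenever $\rho_2<r<1$.

Let $G(x,\cdot)=P(x,\cdot)\wedge m\pi$ and $Q=P-G$. Then $\eta:=\pi Q1\to0$ as $m\to\infty$. The set $A=\{Q1>\sqrt\eta\}$ has measure at most $\sqrt\eta$. For $h\ge0$,
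\[
\norm{1_AQh}_2\le\norm{1_APh}_2\le(\rho_2+\eta^{1/4})\norm h_2,\qquad
\norm{1_{A^c}Qh}_2\le\eta^{1/4}\norm h_2,
\]
the latter because $(Qh)^2\le Q1\cdot Qh^2$. Fix $m$ so that $Q$ has norm less than $r$ on $L^2(\pi)$. Then $V=\sum_{j\ge0}r^{-j}Q^j1$ is in $L^2(\pi)$, and $QV\le rV$. Let $|h|\le V$ and $h_0=h-\pi h$. We have $|GP^ih_0|\le m\norm V_2r^i$. Since $P^n=Q^n+\sum_{j<n}Q^jGP^{n-1-j}$,
\[
|P^nh_0|\le(1+\pi V)r^nV+m\norm V_2r^{n-1}V. \qedhere
\]
\end{proof}

It is convenient to work with kernels that need not have mass one. From now on, a \emph{kernel} is a countable sum of bounded nonnegative kernels, so that Tonelli's theorem always applies. We write $C\ge C'$ if $C$ is the sum of $C'$, extended by zero, and another kernel. We write $C\approx C'$ if $C$ and $C'$ are connected by finitely many swaps of kernels. If all the state spaces involved contain a set $F$, and in each swap one factor has the block form $I_F\oplus R'$, then we write $C\approx_FC'$.

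We also let transitions take more than one unit of time. A \emph{polynomial kernel} on $\Omega$ is an expression $C=\sum_{k=1}^dC_kt^k$ whose coefficients are kernels. It stands for the ordinary kernel $C^\sharp$ on $\Omega\times\{1,\dots,d\}$ that moves from $(x,1)$ to $(\cdot,k)$ according to $C_k(x,\cdot)$, and from $(x,k)$ to $(x,k-1)$ when $k\ge2$. We identify $\Omega$ with $\Omega\times\{1\}$, identify an ordinary kernel $C$ with $tC$, and apply $\approx$ to polynomial kernels by way of $C^\sharp$.

If $C=\smat HABQ$, with the first block indexed by $F$, then the \emph{first-return series} of $C$ to $F$ is the formal power series
\[
H+\sum_{n\ge0}AQ^nB .
\]
It is the same for $C$ and $C^\sharp$, and block multiplication shows that it is unchanged by $\approx_F$. We use the same term when the blocks are themselves series. Inequalities between series are meant coefficientwise. The next result shows that nothing is lost by ignoring normalization.

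\begin{proposition}\label{prop:norm}
Suppose that $P$ is an Mtk, $C\approx P$, and $C(o,\{o\})>0$. Then some reordering of $P$ has a state $o$ with the same first-return series as in $C$.
\end{proposition}

\begin{proof}
Let $P=C^{(0)},\dots,C^{(m)}=C$, where $C^{(l-1)}=R_lS_l$ and $C^{(l)}=S_lR_l$. Put $v_0=1$ and $v_l=S_lv_{l-1}$. By induction, $R_lv_l=v_{l-1}$ and $C^{(l)}v_l=v_l$. Restrict the $l$th space to $\{0<v_l<\infty\}$. Then
\[
R_l(x,\df y)\,v_l(y)/v_{l-1}(x)\qquad\text{and}\qquad S_l(y,\df x)\,v_{l-1}(x)/v_l(y)
\]
are Mtks. Their products are the corresponding transforms of $C^{(l-1)}$ and $C^{(l)}$, because states with $v=\infty$ are not reached from states with $v<\infty$, and states with $v=0$ do not lead to states with $v>0$. The transform does not change the weight of the paths from $o$ to $o$, provided that $0<v_m(o)<\infty$.

To check this, let $R=R_1\cdots R_m$ and $S=S_m\cdots S_1$. Then $SR(o,\{o\})=C^m(o,\{o\})>0$. Hence $v_m(o)=S1(o)>0$, and $R(x,\{o\})>0$ for some $x$. As $Rv_m=1$, the latter gives $v_m(o)<\infty$.
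\end{proof}

We now collect the elementary moves.

\begin{proposition}\label{prop:moves}
In (b) and (c), the blocks are polynomial and the first block is indexed by $F$.
\begin{enumerate}
\item[(a)] If $R$ does not depend on $t$, and $S$ is polynomial without constant term, then $RS\approx SR$. If $R=I_F\oplus R'$, then $RS\approx_FSR$.
\item[(b)] $\smat HAB0\approx_FH+AB$.
\item[(c)] $\smat HABQ\approx_F\smat{H+AB}A{QB}Q$ and $\smat HABQ\approx_F\smat{H+AB}{AQ}BQ$.
\item[(d)] For ordinary kernels, if $C\ge C'$ and $C'\approx_FC''$, then $C\approx_F\tilde C$ for some $\tilde C\ge C''$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\smat HA00=\binom I0(H\ A)$, a block of states with zero rows can be deleted by a swap. The same holds for zero columns. In particular, the choice of $d$ in $C^\sharp$ does not matter.

We first show that an ordinary kernel $\smat{M_1}ABQ$ on $F\sqcup\Omega_0$ with $Q^d=0$ is related by $\approx_F$ to its first-return polynomial $M$, whose remaining coefficients are $M_k=AQ^{k-2}B$. For $1\le j\le d+1$, define $C^{(j)}$ on $(F\times\{1,\dots,d+1\})\sqcup\Omega_0$ as follows. It has the transitions of $(\sum_{k\le j}M_kt^k)^\sharp$, it enters $\Omega_0$ from $F\times\{1\}$ by $A$, it moves within $\Omega_0$ by $Q$, and it exits to $F\times\{j\}$ by $Q^{j-1}B$. Let $C^\circ$ be $C^{(j)}$ without these exits, and let $X$ move from $\Omega_0$ to $F\times\{j+1\}$ by $Q^{j-1}B$. For $j\le d$,
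\[
C^{(j)}=(I+X)C^\circ\qquad\text{and}\qquad C^{(j+1)}=C^\circ(I+X).
\]
Deleting zero columns reduces $C^{(1)}$ to the given kernel. Deleting the sets $\{Q^i1=0\}$, for $i=1,\dots,d$ in turn, reduces $C^{(d+1)}$ to $M^\sharp$. This proves the claim.

Part (b) is the claim applied to $\smat HAB0^\sharp$. For (a), factor $(RS)^\sharp$ as $(R\oplus I)\tilde S$, where $I$ acts on the levels $k\ge2$. The kernel $\tilde S(R\oplus I)$ has first-return polynomial $SR$, so the claim applies again.

For (c), part (a) with $R=I_F\oplus(I\ I)$, or with $R=I_F\oplus\binom II$, turns $\smat HABQ$ into
\[
\begin{pmatrix}H&A&A\\0&Q&Q\\B&0&0\end{pmatrix}\qquad\text{or}\qquad
\begin{pmatrix}H&0&A\\B&Q&0\\B&Q&0\end{pmatrix}.
\]
Now remove the third block using (b).

For (d), it suffices to treat one swap, say $C'=RS$ and $C''=SR$ with $R=I_F\oplus R'$. Write $C=RS+D_1+D_2$, where $D_1$ consists of the rows of the remainder that lie in $F$. Then
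\[
C=\big(I_F\oplus(R'\ I)\big)\binom{S+D_1}{D_2},
\]
and the product in the other order dominates $SR$. If $S$ is the block diagonal factor, use columns in place of rows.
\end{proof}

Here is the key step. It says that a loop of weight $\theta g$, accompanied by longer loops of total weight $O(g^2)$, can be made to contain a loop of weight $g$, no matter how small $\theta$ is.

\begin{proposition}\label{prop:loop}
For each $\theta\in(0,1)$ there is a polynomial $q$ with nonnegative coefficients that has the following property. Let $F$ be finite, let $g=at^k$ with $a>0$ and $k\ge1$, and let $H$, $A$, $B$ be nonnegative polynomial matrices without constant terms, of sizes $F\times F$, $F\times1$ and $1\times F$. Suppose that the first-return series of a kernel $C$ to $F$ and one further state is at least
\[
\Gamma(H,A,B,g):=\mat{H+(1+gq(g))AB}{gq(g)A}{gq(g)B}{\theta g+g^2q(g)}.
\]
Then $C\approx_F\tilde C$, where the first-return series of $\tilde C$ to $F$ and one further state is at least $\smat HABg$.
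\end{proposition}

\begin{proof}
By Proposition~\ref{prop:moves}(c), $\smat HABg\approx_F\smat{H'}{A'}{B'}g$, where
\[
H'=H+(1+g)AB,\qquad A'=gA,\qquad B'=gB .
\]

Let $\mu$ be the fair coin-tossing measure on $\{0,1\}^{\mathbb N}$. Let $W_m$ be the set of $m$-tuples of points of $\{0,1\}^{\mathbb N}$ in which consecutive entries are distinct, with $W_0$ a single point. Let $R_m$ append a draw from $\mu$ to an $m$-tuple, and let $S_m$ delete the first entry of an $(m+1)$-tuple. The sliding window chain $T_m=R_mS_m$ satisfies $T_{m+1}=S_mR_m$. Put $T=T_4$. Four applications of Proposition~\ref{prop:moves}(a), with the factors $I_F\oplus R_m$, give
\begin{equation}\label{eq:window}
\mat{H'}{A'}{B'}{\psi(g)}\approx_F\mat{H'}{A'\mu^4}{\one B'}{\psi(gT)}
\end{equation}
for every nonnegative polynomial $\psi$ with $\psi(0)=0$. This holds for arbitrary blocks $H',A',B'$.

For $u\ne u'$, let $\ell\ge1$ be the first index at which they differ, and let $c(u,u')=2\ell+u_\ell$. If $u\ne u'\ne u''$, then $c(u,u')\ne c(u',u'')$. Moreover, if either argument is fixed and the other is drawn from $\mu$, then
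\begin{equation}\label{eq:colour}
\Pr(c\ge r)\le4\cdot2^{-r/2}.
\end{equation}
A window $w=(u_0,\dots,u_3)$ has three colours $c_i(w)=c(u_{i-1},u_i)$. Call it \emph{rising} if $c_1<c_2<c_3$, \emph{falling} if $c_1>c_2>c_3$, a \emph{peak} if $c_1<c_2>c_3$, and a \emph{valley} otherwise. Under $T$, a valley or a rising window is followed by a rising window or a peak. A peak or a falling window is followed by a falling window or a valley.

Choose $j\ge3$ with $2^{-(j-2)/2}\le\theta$. Start from the right side of \eqref{eq:window} with $\psi(x)=x$. Apply the first form of Proposition~\ref{prop:moves}(c) $j$ times, with the rising windows as the second block. Next apply the second form $j$ times, with the falling windows as the second block. Finally, remove the peaks using Proposition~\ref{prop:moves}(b).

Apart from $H'$, each transition of the resulting kernel represents a path with $n\le2j+2$ steps of $T$, which may be entered from $F$ or may exit to $F$. The kernel is thus a sum of terms bounded by $g^nT^n$, $g^nA'\mu^4$, $g^n\one B'$ or $g^nA'B'$, and the number of terms depends only on $j$. It has two further properties.
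\begin{enumerate}
\item[(i)] A transition between windows with $n=1$ goes from a valley or a rising window to a rising window, or from a falling window to a falling window or a valley. There are no other transitions between two rising, or two falling, windows.
\item[(ii)] A transition that leaves the rising windows begins with $j$ steps among them. A transition that enters the falling windows ends with $j$ steps among them. If such a transition joins two windows, then $n\ge j+2$, and $n=2j+2$ if it is of both kinds.
\end{enumerate}

Let $\phi=c_3$ on rising windows, $\phi=-c_1$ on falling windows, and $\phi=0$ on valleys and on $F$. Multiply the weight of every transition $w\to w'$ by $\theta^{\phi(w')-\phi(w)}$. This is a swap with a diagonal factor. Call the result $C'$. The transitions in (i) increase $\phi$ by at least one, so together they are now bounded by $\theta gT$. The only transitions whose weights have increased are those in (ii), and we claim that they are still bounded by constant multiples of the terms listed above.

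Represent such a path by $u_0,\dots,u_{n+3}$, and condition on those of its endpoints that are windows. The remaining variables are independent draws from $\mu$. If the path starts at a rising window $w$, then
\[
c(u_{i-1},u_i)>c_3(w)\qquad\text{for }4\le i\le j+1 .
\]
These $j-2$ variables $u_i$ are not conditioned on. Exposing them from left to right and using \eqref{eq:colour}, we see that the event has probability at most $4^{j-2}\theta^{c_3(w)}$. If the path ends at a falling window $w'$, then $c(u_i,u_{i+1})>c_1(w')$ for $n-j+2\le i\le n-1$. Exposing these variables from right to left gives the bound $4^{j-2}\theta^{c_1(w')}$. When both cases occur, the two sets of variables are disjoint and the bounds multiply. These probabilities cancel the factor $\theta^{\phi(w')-\phi(w)}$. Since $T^n=\one\mu^4$ for $n\ge4$, the claim follows.

Consequently, there is a constant $b$, depending only on $\theta$, such that
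\[
C'\le C'':=\mat{H'+p(g)A'B'}{p(g)A'\mu^4}{p(g)\one B'}{\psi(gT)},
\]
where $p(x)=b\sum_{n=0}^{2j+2}x^n$ and $\psi(x)=\theta x+b\sum_{n=2}^{2j+2}x^n$. Put $q(x)=1+(1+x)p(x)$. By \eqref{eq:window}, $C''$ is related by $\approx_F$ to a finite polynomial matrix that is at most $\Gamma(H,A,B,g)$.

Now consider $C$. Repeated use of Proposition~\ref{prop:moves}(c) turns the first-return series, up to any given degree, into direct transitions. So we may assume that $C\ge\Gamma(H,A,B,g)$. By Proposition~\ref{prop:moves}(d), $C$ is related by $\approx_F$ to a kernel that dominates $(C'')^\sharp$, and hence $(C')^\sharp$. Since $C'\approx_F\smat HABg$, a second application of (d) completes the proof.
\end{proof}

For the next three propositions, fix an ergodic, strongly aperiodic $P$ on $E$, and numbers
\[
\rho_V<\lambda_0<\lambda_1<\lambda<1 .
\]
Call a series \emph{attained} if it is the first-return series, to some set, of a kernel $C\approx P$. Let $R$ and $S$ be nonnegative and polynomial, with one of them independent of $t$, and let $D\ge0$. Then
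\begin{equation}\label{eq:rule}
RS+D\text{ is attained}\quad\Longrightarrow\quad S\Big(\sum_{n\ge0}D^n\Big)R\text{ is attained}.
\end{equation}
Indeed, by Proposition~\ref{prop:moves}(c) we may assume that $C=RS+\tilde D$, where $\tilde D$ has first-return series $D$. Write $C$ as $(R\ I)\binom S{\tilde D}$ if $R$ is constant, and as $(R\ \tilde D)\binom SI$ if $S$ is constant. Swap the factors and take the first-return series to the first block.

We use \eqref{eq:rule} to reduce the problem to one about finite matrices of power series. For a finite set $F$ with a distinguished element $o$, let $J$ be the $F\times F$ matrix with ones in column $o$ and zeros elsewhere.

\begin{proposition}\label{prop:finite}
There is an attained series $M$ on a finite set $F\ni o$ such that $M(1/\lambda_0)$ is finite, $M(1)$ is an irreducible stochastic matrix, $M_1(o,o)>0$, and
\begin{equation}\label{eq:U}
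I-M(t)=U(t)(I-tJ),
\end{equation}
where $U$ and $U^{-1}$ are analytic in $|t|<1/\lambda_0$.
\end{proposition}

\begin{proof}
Take $V$ satisfying \eqref{eq:V} with some $\rho<\lambda_0$. For a signed kernel $L$, let $\norm L_V$ be the $\pi$-essential supremum of $|L|V/V$. Note that $b:=\sup_n\norm{P^n}_V<\infty$.

We claim that, for all $k$ at least some $k_*\ge2$, $P^k$ is a finite sum of nonnegative kernels of rank one plus a nonnegative kernel of norm at most $\lambda_0^k/4$. Choose $m$ with $\norm{P^m-\one\pi}_V<\lambda_0^m$. Let $G=P^m\wedge\one\pi$ and $Q=P^m-G$, so that $\norm Q_V<\lambda_0^m$. Expand $P^k=(G+Q)^jP^r$, where $0\le r<m$. The terms with at most two factors $G$ have total norm $O(j^2\norm Q_V^{j-2})=o(\lambda_0^k)$.

Every other term has the form $G_0G_1G_2G_3$, with $G_01\le1$ and $G_i\le\one\pi$ for $i\ge1$. The density of $G_2G_3$ with respect to $\pi$ is a countable sum $\sum_ic_i1_{A_i}(x)1_{B_i}(y)$ with $c_i\ge0$ \citep[cf.][]{kendall}. To see this, write it as $\langle a_x,b_y\rangle$, where $a_x$ and $b_y$ lie in the unit ball of the separable space $L^2(\pi)$. Take nested countable partitions of the ball with mesh tending to zero. The infima of the density over products of cells increase to the density, and their increments have the stated form. Discarding the summands with $i>n$ changes $G_0G_1G_2G_3$ by at most $\sum_{i>n}c_i\pi(A_i)\pi(V1_{B_i})$ in norm. This tends to zero because the full sum is at most $\pi V$. The claim follows.

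Next we remove the short return times. Suppose that $f(tP)$ is attained, where $f$ is a probability generating function with $f(1/\lambda_0)<\infty$. This is true for $f(t)=t$. If $0\le z\le f$, $f-z$ is a polynomial, and $z(1/\lambda_0)<1$, then by \eqref{eq:rule} the same is true for $\tilde f=(f-z)/(1-z)$. Moreover,
\[
1-\tilde f=\frac{1-f}{1-z}.
\]
Take for $z$ the sum of $at^k$, with $a\le\min(f_k,\lambda_0^k/2)$, and a remote tail of $f$. This lowers $f_k$ by $a$ and leaves the earlier coefficients alone. After finitely many such steps, we have $0<f_1\le\lambda_0/(4b)$ and $f_k=0$ for $1<k<k_*$. Also, $1/(1-f)=u/(1-t)$, where the series $u$ converges absolutely at $1/\lambda_0$.

Apply the claim to $f_kP^k$ for $k_*\le k\le k^*$, where $b\sum_{k>k^*}f_k\lambda_0^{-k}\le1/4$. Apply strong aperiodicity to $f_1P$, and give that rank-one term the label $o$. We obtain
\[
f(tP)=\sum_{i\in F}t^{k_i}s_i\nu_i+D(t),\qquad \sum_k\lambda_0^{-k}\norm{D_k}_V\le\tfrac34 ,
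\]
where $F$ is finite, $D\ge0$, and the $\nu_i$ are probability measures. By moving $\pi$-null terms into $D$, we may assume that $\pi s_i>0$. Invariance of $\pi$ then gives $\nu_i\le\pi/\pi s_i$. Write the finite sum as $RS(t)$, with $R=(s_i)$, and let $M=S(\sum D^n)R$. This series is attained and is finite at $1/\lambda_0$, and $M_1(o,o)\ge\nu_os_o>0$.

Think of the chain $f(P)$ as drawing from $\nu_i$ with probability $s_i(x)$ when it is at $x$. Then $M(1)$ is the transition matrix of the successive labels used. The measure $\pi$ is ergodic for $f(P)$ because $f_1>0$, so every label is used infinitely often. Hence $M(1)$ is stochastic and irreducible. In particular, $(I-M(1))J=0$, so $U=(I-M)(I+tJ/(1-t))$ is analytic. Finally, for $|t|<1$,
\[
(I-M(t))^{-1}=I+S(t)\,u(tP)\Big(\frac{\one\pi}{1-t}+\sum_{n\ge0}t^n(P^n-\one\pi)\Big)R .
\]
The right side is analytic in $|t|<1/\lambda_0$, apart from a simple pole at $1$ whose residue has constant columns. That residue is annihilated by $I-J$. Therefore $U^{-1}=(I-tJ)(I-M)^{-1}$ is analytic as well.
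\end{proof}

Our aim is to deform $U$ into the identity. For a matrix series $N$, let $|N|_\lambda=\sum_k\lambda^{-k}|N_k|$, where $|N_k|$ is the sum of the absolute values of the entries. Consider the attained series $N$, on finite sets of any size, that satisfy
\begin{equation}\label{eq:det}
|N|_\lambda<\infty\qquad\text{and}\qquad\det(I-N(1))=0 .
\end{equation}
Let $\cM$ be the closure of this collection under $|\cdot|_\lambda$.

\begin{proposition}\label{prop:closure}
Let $R$ be a nonnegative constant matrix, and let $S,H,A,B,Q$ be nonnegative series of finite norm without constant terms.
\begin{enumerate}
\item[(a)] $RS\in\cM$ if and only if $SR\in\cM$.
\item[(b)] If $\smat HABQ\in\cM$ and $|Q|_\lambda<1$, then $H+A(I-Q)^{-1}B\in\cM$.
\item[(c)] If $H+AB\in\cM$, then $\smat HAB0\in\cM$.
\item[(d)] Let $N\in\cM$ be indexed by $F$ and one further state, whose diagonal entry has norm less than one. If $N\ge\Gamma(H,A,B,g)$ with $A,B\ne0$, then some $N'\in\cM$ satisfies $N'\ge\smat HABg$ and has the same first-return series to $F$ as $N$.
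\end{enumerate}
\end{proposition}

\begin{proof}
For any of the given series, let a tilde denote its truncation at degree $n$, multiplied by $1-1/n$.

For (a), if $RS\in\cM$, then every sufficiently good attained approximation to it has the form $R\tilde S+D$ with $D\ge0$. These can be chosen so that $|D|_\lambda\to0$ as $n\to\infty$. By \eqref{eq:rule}, $\tilde S(I-D)^{-1}R$ is attained, and it tends to $SR$. The converse is the same. Part (b) holds because first-return series can be computed in stages. For (c), use Proposition~\ref{prop:moves}(c) to turn $\tilde A\tilde B$ into direct transitions, and then apply Proposition~\ref{prop:moves}(b) from right to left.

For (d), we have $\Gamma(\tilde H,\tilde A,\tilde B,\tilde g)\le(1-1/n)N$. So Proposition~\ref{prop:loop} applies to sufficiently good approximations of $N$. It yields attained series $N^{(n)}\ge\smat{\tilde H}{\tilde A}{\tilde B}{\tilde g}$ whose first-return series to $F$ converge in norm to that of $N$. Since $A,B\neq0$, each entry of $N^{(n)}$, multiplied by a fixed nonzero monomial, is at most an entry of this first-return series once $n$ is large. The $N^{(n)}$ are therefore bounded and have uniformly small tails. Let $N'$ be the limit of a subsequence.

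In each case, the determinant condition in \eqref{eq:det} carries over to the new approximations by Schur's formula.
\end{proof}

Two consequences will be used repeatedly. Let $N\in\cM$, and let $e_i$ denote the $i$th unit column.

A \emph{forward move} replaces $I-N$ by $(I-G)^{-1}(I-N)$, where $0\le G\le N$ and $|G|_\lambda<1$. The new series is $(I-G)^{-1}(N-G)$. It lies in $\cM$ because $\smat{N-G}G{N-G}G\in\cM$ by (a), and (b) then applies.

A \emph{backward move} replaces $I-N$ by $(I-G)(I-N)$, where $G=ge_ie_j^T$, $g$ is a positive monomial of degree at least one, $i\ne j$, and $GN\le N$. Put $H=N-GN$. Then $e_j^TH=e_j^TN$, so (c) gives
\[
\binom I{e_j^T}(H\ \ ge_i)=\mat H{ge_i}{e_j^TN}0\in\cM .
\]
By (a), the new series $H+G$ lies in $\cM$.

The case $i=j$ is where Proposition~\ref{prop:loop} is needed. Let $w_k=\lambda_1^k/(k+1)^2$, and let $\cB$ be the space of real $F\times F$ series with $\sup_k|N_k|/w_k<\infty$. Since $\sum_jw_jw_{k-j}=O(w_k)$, a multiple $\norm\cdot$ of this supremum makes $\cB$ a Banach algebra. It contains every real series that is analytic in $|t|<1/\lambda_0$, and convergence in $\cB$ implies convergence in $|\cdot|_\lambda$. We use the same norm for rectangular series.

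Call the position $(i,j,k)$ \emph{admissible} if $k\ge2$, or if $k=1$ and $o\in\{i,j\}$. Let $\cO$ be the open set of those $N\in\cB$ for which $N_k(i,j)/w_k$ has a positive infimum over the admissible positions.

\begin{proposition}\label{prop:flow}
Let $N\in\cM$, and let $X$ be a real polynomial matrix supported on admissible positions. If $I-e^{\sigma X}(I-N)\in\cO$ for all $\sigma\in[0,1]$, then $I-e^X(I-N)\in\cM$.
\end{proposition}

\begin{proof}
The curve has a bounded neighbourhood $\mathcal N$ in $\cB$ on which the infimum defining $\cO$ is bounded away from zero. Fix an admissible position, and let $g=at^k$ and $G=ge_ie_j^T$. We claim that, if $\theta$ is small and $a\le a(\theta)$, then for each $\bar N\in\cM\cap\mathcal N$ and either sign there is an $N'\in\cM$ with
\begin{equation}\label{eq:step}
I-N'=(I\pm G)(I-\bar N)+O(\theta a).
\end{equation}
Here and below, $O(\cdot)$ refers to $\norm\cdot$, and the implied constants depend only on $\mathcal N$ and $k$.

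For the plus sign, use a forward move, which has error $O(a^2)$. For the minus sign with $i\ne j$, use a backward move. This is permitted because $G\bar N=O(a)$ has no terms of degree less than two.

For the minus sign with $i=j$, write $e=e_i$ and $q=q(g)$, and define
\[
\gamma=\theta g+g^2q,\qquad Y=\bar N-\gamma ee^T,\qquad H=Y-(g+g^2q)ee^TY,\qquad B=e^TH .
\]
For small $a$, we have $\gamma=O(\theta a)$, both $Y$ and $H$ are nonnegative, and $gqB\le e^TY$. Hence
\[
\mat Y{\gamma e}{e^TY}\gamma\ge\Gamma(H,ge,B,g).
\]
With $R=\binom I{e^T}$, the left side is $R\,(Y\ \ \gamma e)$, which lies in $\cM$ by Proposition~\ref{prop:closure}(a). Its first-return series to $F$ is $Y+O(\theta a)$.

Let $S=(H\ \ ge)$, so that $RS=\smat H{ge}Bg$. By Proposition~\ref{prop:closure}(d), there is a $D\ge0$ such that $RS+D$ lies in $\cM$ and has this same first-return series. On the other hand, the first-return series of $RS$ alone is
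\[
H+\frac{g}{1-g}\,eB=Y-\frac{g^2q}{1-g}\,ee^TY=Y+O(\theta a).
\]
The difference between the two is a sum of nonnegative terms, which include $D_{11}$, $D_{12}B$, $geD_{21}$ and $geD_{22}B$. The entries of the degree two coefficient of $B$ are bounded away from zero. It follows that
\[
D_{11},\,D_{12}=O(\theta a)\qquad\text{and}\qquad D_{21},\,D_{22}=O(\theta).
\]
Thus $D=O(\theta)$ and $SD=O(\theta a)$. Writing $RS+D=(R\ I)\binom SD$ and using Proposition~\ref{prop:closure}(a) and (b), we find that $\cM$ contains
\[
N'=S(I-D)^{-1}R=SR+O(\theta a)=\bar N+G(I-\bar N)+O(\theta a).
\]
This proves \eqref{eq:step}.

Now apply \eqref{eq:step} to the monomials of $X/n$ in turn. For large $n$, one such cycle multiplies $I-\bar N$ by $e^{X/n}$, up to an error $O(\theta/n)$. Start at $N$ and perform $n$ cycles. The powers $e^{jX/n}$, $j\le n$, are uniformly bounded, so the accumulated error is $O(\theta)$ for as long as the iterates remain in $\mathcal N$. If $\theta$ is small, they therefore never leave it. So $I-e^X(I-N)$ is within $O(\theta)$ of $\cM$, and we let $\theta\to0$.
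\end{proof}

We are now ready for our main result.

\begin{theorem}\label{thm:main}
Let $P$ be ergodic, geometrically ergodic and strongly aperiodic. For every $\lambda\in(\rho_V,1)$ and every $\varepsilon\in(0,1)$, some reordering of $P$ satisfies \eqref{eq:dm}. Consequently,
\[
\rho_V=\inf\{\lambda+2\varepsilon:\ \text{some reordering of $P$ satisfies \eqref{eq:dm}}\}.
\]
\end{theorem}

\begin{proof}
The formula follows from the first assertion and Proposition~\ref{prop:easy}. To prove that assertion, choose $\lambda_0$ and $\lambda_1$ as above, and take $M$ from Proposition~\ref{prop:finite}. We move $M$ into $\cO$, and then follow a path in $\cO$ toward $tJ$.

\emph{Step 1.} Make a forward move with $G=\delta M$, where $\delta>0$ is small. The result is $(1-\delta)\sum_{n\ge1}\delta^{n-1}M^n$. By irreducibility and the loop at $o$, its coefficients are positive at $(o,o)$ in all degrees, and at every $(i,j)$ in all degrees from some $k_0\ge2$ on.

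A forward move with $G=at^ke_ie_j^T$ lowers the coefficient at $(i,j,k)$ by $a$, changes no other coefficient of degree at most $k$, and lowers none of higher degree. Working upward in $k$, we use finitely many such moves to remove all coefficients with $k<k_0$ and $(i,j)\ne(o,o)$. Each $G$ can be taken with $G(1/\lambda_0)$ of spectral radius less than one. The resulting series, which we again call $M$, lies in $\cM$. It is finite at $1/\lambda_0$, has $M(1)$ stochastic and irreducible, and satisfies \eqref{eq:U} with $U$ and $U^{-1}$ analytic as before.

\emph{Step 2.} Let $\xi>0$ be the stationary row vector of $M(1)$. Put $X=\delta\sum_{k\ge k_0}w_kt^k\one\xi$ and
\[
N=I-e^X(I-M)=M+X(M-I)+O(\delta^2).
\]
This agrees with $M$ below degree $k_0$. Since $w_{k-j}\ge\lambda_1^{-j}w_k$, for $k\ge k_0$ the $k$th coefficient of $X(M-I)$ is at least
\[
\delta w_k\one\Big(\sum_{j\le k-k_0}\lambda_1^{-j}\xi M_j-\xi\Big).
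\]
As $k\to\infty$, the row in parentheses increases to $\xi M(1/\lambda_1)-\xi\ge(\lambda_1^{-1}-1)\xi$. Also, $M_k>0$ for each $k\ge k_0$. So, for all small $\delta$, the entries of $N_k/w_k$ are bounded below by a positive constant on $k\ge k_0$.

We check that $N\in\cM$. Apply the commuting factors $\exp(\delta w_kt^k\one\xi)$ in increasing order of $k$. Just before the $k$th factor is applied, the $k$th coefficient equals $N_k+\delta w_k\one\xi$. Hence, for large $n$, we may make $n$ forward moves with $G=\delta w_kt^k\one\xi/n$. Let $n\to\infty$, and then $k\to\infty$, using the fact that $\cM$ is closed.

\emph{Step 3.} We next fill in the low degrees. For each $i\ne o$, and for $k=k_0-1,\dots,1$ in this order, make a backward move with $G=at^ke_ie_o^T$. Then, for each $j\ne o$ and $k<k_0$, make a backward move with $G=at^ke_oe_j^T$. At each stage, $GN$ is supported on positions where the current $N$ is already bounded below by a positive multiple of $w$. So, if $a$ is small enough, the move is permitted, these lower bounds persist, and the position of $G$ becomes positive.

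Row $o$ and column $o$ are now positive in every degree. A forward move with $G=aN$ produces a series that is at least $(1-a)(N+aN^2)$. Call this series $\hat N$. Then $\hat N\in\cM\cap\cO$, and $\hat N$ is supported on admissible positions. All the moves in Steps 2 and 3 can be taken arbitrarily small, so we may assume that
\[
I-\hat N=L(I-M),\qquad L(0)=I,\qquad \norm{L-I}<1 .
\]

\emph{Step 4.} For $s\in[0,1]$, define $M^{(s)}$ by $I-M^{(s)}(t)=U(st)(I-tJ)$. Using $J^2=J$, we get
\[
M^{(s)}(t)=M(st)+(1-s)t\,\frac{(I-M(st))J}{1-st}.
\]
This series is nonnegative, because $M(1)$ is stochastic and the $n$th coefficient of $(\one-M(z)\one)/(1-z)$ is $\sum_{k>n}M_k\one$. Its first coefficient is $sM_1+(1-s)J$, so it is supported on admissible positions. Also, $M^{(1)}=M$ and $M^{(0)}=tJ$.

For small $\delta>0$, consider the path
\[
(1-\sigma)M+\sigma\hat N\quad(\sigma\text{ from $1$ to }\delta),\qquad\text{followed by}\qquad
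(1-\delta)M^{(s)}+\delta\hat N\quad(s\text{ from $1$ to }0).
\]
It is continuous in $\cB$, and it lies in $\cO$ because it dominates $\delta\hat N$. Each point has the form $I-U'(I-tJ)$, where $U'$ is either $((1-\sigma)I+\sigma L)U$ or $(1-\delta)U(st)+\delta L(t)U(t)$. The first is invertible in $\cB$ because $\norm{L-I}<1$. The second is invertible for all $s$ when $\delta$ is small, because the inverses of the $U(st)$ are bounded in $\cB$.

Divide the path into short pieces. For a piece with endpoints $N'$ and $N''$, let $X=\log(U''U'^{-1})$, so that $I-N''=e^X(I-N')$. We have $X_0=0$ and $X_1=N'_1-N''_1$, so $X$ is supported on admissible positions. By compactness, the pieces can be chosen to make $\norm X$ uniformly as small as we like. Truncation does not increase this norm. Hence, if $N'\in\cM$, then Proposition~\ref{prop:flow} applies to $N'$ and every truncation of $X$. The truncations converge to $X$ in $|\cdot|_\lambda$, so $N''\in\cM$.

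It follows that $(1-\delta)tJ+\delta\hat N\in\cM$. Letting $\delta\to0$ gives $tJ\in\cM$. By Proposition~\ref{prop:closure}(b), the $1\times1$ series $t$ lies in $\cM$.

\emph{Step 5.} By the definition of $\cM$, there is an attained scalar series $f$ with $f(1)=1$ and $|f-t|_\lambda\le\varepsilon/\lambda$. In particular, $f_1\ge1-\varepsilon>0$. By Proposition~\ref{prop:norm}, $f$ is the generating function of the return time to a state $o$ for some reordering $P'$ of $P$. Let $\tau\ge0$ be the first time that this chain is at $o$, and put $V(x)=\mathrm{E}_x\lambda^{-\tau}$. Then $V(o)=1$ and $P'V=\lambda V$ off $\{o\}$. Finally,
\[
P'V(o)=\lambda f(1/\lambda)\le1+\varepsilon\qquad\text{and}\qquad P'(o,\{o\})=f_1\ge1-\varepsilon. \qedhere
\]
\end{proof}

We return to the block Gibbs sampler. Here strong aperiodicity is automatic, and the rate in the theorem is the one studied by \citet{jin}.

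\begin{corollary}\label{cor:gibbs}
Suppose that $\Pi$ has a density with respect to a product of $\sigma$-finite measures, and that the block Gibbs Mtk $K$ is ergodic with geometric convergence rate $\rho_*<1$. For every $\lambda\in(\rho_*,1)$ and every $\varepsilon\in(0,1)$, some reordering of $K$ satisfies \eqref{eq:dm}. The same is true of $K^*$.
\end{corollary}

\begin{proof}
The Mtks $K$, $K^*$ and $K_Z$ are reorderings of one another. Let $k(w,z)$, where $w=(x,y)$, be the density of $\Pi$ with respect to $\Pi_{XY}\times\Pi_Z$. Then $K_Z$ is reversible and, for almost every $z$, has the density
\[
\int k(w,z)k(w,z')\,\Pi_{XY}(\df w)
\]
with respect to $\Pi_Z(\df z')$. By Propositions~\ref{prop:easy} and~\ref{prop:rates}, its $V$-uniform rate is $\rho_*$.

This density is at least $\langle a_z,a_{z'}\rangle$, where $a_z=k(\cdot,z)\wedge1$ is a nonzero element of $L^2(\Pi_{XY})$ for almost every $z$. By separability, there is an $a\ne0$ for which $C=\{z:\norm{a_z-a}_2\le\norm a_2/4\}$ has positive probability. The density is bounded away from zero on $C\times C$. So $K_Z$ is strongly aperiodic, and Theorem~\ref{thm:main} applies.
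\end{proof}

We close by showing that neither strong aperiodicity nor the use of general state spaces can be avoided in Theorem~\ref{thm:main}.

\begin{remark}
Simple random walk on a triangle has rate $1/2$, but none of its reorderings satisfies \eqref{eq:bax} with any constants. To see this, call an Mtk $P$ \emph{colourable} if its state space has a finite measurable partition such that $P(x,A)=0$ whenever $A$ is the cell containing $x$. The walk is colourable, and a colourable Mtk is not strongly aperiodic. It remains to check that swaps preserve colourability, which we do by adapting an argument of \citet{linial}. If $RS$ is colourable, colour $y$ by the set of cells to which $S(y,\cdot)$ gives positive mass. In a transition $y\to x\to y'$ of $SR$, the cell of $x$ almost surely belongs to the colour of $y$ but not to that of $y'$.
\end{remark}

\begin{remark}
Swaps between countable spaces preserve $\sum_xP(x,\{x\})$, by Tonelli's theorem. Consider the two-state chain that changes state with probability $3/4$. Its rate and its trace are both $1/2$. A reordering that is reached through countable spaces can satisfy \eqref{eq:dm} only with $\varepsilon\ge1/2$, in which case the bound $\lambda+2\varepsilon$ is vacuous. By Theorem~\ref{thm:main}, unrestricted reorderings bring that bound arbitrarily close to $1/2$.
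\end{remark}

\begin{thebibliography}{99}

\bibitem[Athreya and Ney(1978)]{athreya}
K.~B. Athreya and P.~Ney. A new approach to the limit theory of recurrent Markov chains. \emph{Transactions of the American Mathematical Society}, 245:493--501, 1978.

\bibitem[Baxendale(2005)]{bax}
P.~H. Baxendale. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. \emph{Annals of Applied Probability}, 15:700--738, 2005.

\bibitem[Boyle et~al.(2006)]{bbg}
M.~Boyle, J.~Buzzi, and R.~G\'omez. Almost isomorphism for countable state Markov shifts. \emph{Journal f\"ur die reine und angewandte Mathematik}, 592:23--47, 2006.

\bibitem[Boyle et~al.(2013)]{bkr}
M.~Boyle, K.~H. Kim, and F.~W. Roush. Path methods for strong shift equivalence of positive matrices. \emph{Acta Applicandae Mathematicae}, 126:65--115, 2013.

\bibitem[Boyle and Wagoner(2004)]{bw}
M.~Boyle and J.~B. Wagoner. Positive algebraic $K$-theory and shifts of finite type. In \emph{Modern Dynamical Systems and Applications}. Cambridge University Press, 2004.

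\bibitem[Cole and Vishkin(1986)]{cole}
R.~Cole and U.~Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. \emph{Information and Control}, 70:32--53, 1986.

\bibitem[Jin and Hobert(2021)]{jin}
Z.~Jin and J.~P. Hobert. On the convergence rate of the ``out-of-order'' block Gibbs sampler. arXiv:2110.14611, 2021.

\bibitem[Kendall and Montana(2002)]{kendall}
W.~S. Kendall and G.~Montana. Small sets and Markov transition densities. \emph{Stochastic Processes and their Applications}, 99:177--194, 2002.

\bibitem[Linial(1992)]{linial}
N.~Linial. Locality in distributed graph algorithms. \emph{SIAM Journal on Computing}, 21:193--201, 1992.

\bibitem[Liu et~al.(1994)]{liu}
J.~S. Liu, W.~H. Wong, and A.~Kong. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. \emph{Biometrika}, 81:27--40, 1994.

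\bibitem[Meyn and Tweedie(2009)]{meyn}
S.~P. Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Cambridge University Press, second edition, 2009.

\bibitem[Nummelin(1978)]{nummelin}
E.~Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 43:309--318, 1978.

\bibitem[Qin and Hobert(2021)]{qin}
Q.~Qin and J.~P. Hobert. On the limitations of single-step drift and minorization in Markov chain convergence analysis. \emph{Annals of Applied Probability}, 31:1633--1659, 2021.

\bibitem[Roberts and Rosenthal(1997)]{rr97}
G.~O. Roberts and J.~S. Rosenthal. Geometric ergodicity and hybrid Markov chains. \emph{Electronic Communications in Probability}, 2:13--25, 1997.

\bibitem[Roberts and Rosenthal(2001)]{rr01}
G.~O. Roberts and J.~S. Rosenthal. Markov chains and de-initializing processes. \emph{Scandinavian Journal of Statistics}, 28:489--504, 2001.

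\bibitem[Roberts and Tweedie(2001)]{rt01}
G.~O. Roberts and R.~L. Tweedie. Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. \emph{Journal of Applied Probability}, 38A:37--41, 2001.

\bibitem[Rosenthal(1995)]{rose95}
J.~S. Rosenthal. Minorization conditions and convergence rates for Markov chain Monte Carlo. \emph{Journal of the American Statistical Association}, 90:558--566, 1995.

\bibitem[Williams(1973)]{williams}
R.~F. Williams. Classification of subshifts of finite type. \emph{Annals of Mathematics}, 98:120--153, 1973. Errata, 99:380--381, 1974.

\bibitem[Yang and Rosenthal(2019)]{yang}
J.~Yang and J.~S. Rosenthal. Complexity results for MCMC derived from quantitative bounds. arXiv:1708.00829, 2019.

\end{thebibliography}

\end{document}
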